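# The optimal rate for estimating the minimum mean squared error on every metric space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $L^*=\min_f\mathbf E\{(Y-f(X))^2\}$ from $n$ i.i.d. observations. For a Lipschitz regression function of a bounded $X\in\mathbb R^d$, Devroye, Györfi, Schäfer and Walk obtained the rate $\max\{n^{-1/2},n^{-2/d}\}$. We determine the minimax error, up to absolute constants and for every $n$, on every separable metric space, for every modulus of continuity, and under a general support or moment constraint on $X$. It is $n^{-1/2}$ plus an explicit packing functional. One nearest neighbor estimate, which uses only the responses and the pairwise distances, attains it in all these problems at once. On the unit ball of $\mathbb R^d$, $d\ge2$, with Lipschitz constant $K$, the minimax error is of order
$$n^{-1/2}+\min\Big\{1,\;K^2\big(n\log(e+K^4n^{1-4/d})\big)^{-2/d}\Big\},$$
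uniformly in $n$, $d$ and $K$.

Key words: Adaptation, mean squared error, metric space, minimax rate, nearest neighbor estimate, residual variance.

MSC 2020: primary 62G08, secondary 62C20.

## 1 Introduction

Let $X$ take values in a separable metric space $(\mathcal X,\rho)$, with distribution $\mu$, and let $Y$ be a real response. Write
$$m(x)=\mathbf E\{Y\mid X=x\},\qquad \sigma^2(x)=\mathbf{Var}\{Y\mid X=x\}.$$
The **minimum mean squared error**
$$L^*=\mathbf E\{(Y-m(X))^2\}=\mathbf E\{\sigma^2(X)\}$$
tells us how well the features $X$ can explain $Y$. We want to estimate it from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. No regularity is required of $\mu$ or of $\sigma^2$.

Devroye, Györfi, Schäfer and Walk [4] showed that no rate of convergence holds for all distributions. Their main result, Theorem 3 of [4], concerns $\mathcal X=\mathbb R^d$, $d\ge3$, bounded $Y$ and Lipschitz $m$. It gives an estimate with expected absolute error at most
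$$C\max\{n^{-1/2},n^{-2/d}\}.\tag{1}$$
(Boundedness of $X$ enters their proof through Lemma 6.4 of [6].) Our aim is to replace (1) by the best possible bound, and to do so for any geometry of the features.

A **modulus** is a continuous, nondecreasing, subadditive function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$, such as $\omega(r)=Kr^s$ with $0<s\le1$. We assume that, for some version of $m$,
$$\mathbf E\{Y^4\mid X\}\le1\ \text{ a.s.},\qquad |m(x)-m(z)|\le\omega(\rho(x,z))\quad(x,z\in\mathcal X).\tag{2}$$
A bound $B^4$ on the fourth moment reduces to this by scaling.

Let $\Phi:\mathcal X\to[0,\infty]$ be measurable, with $\Phi(x_0)=0$ for some $x_0$. Denote by $\mathcal D(\omega,\Phi)$ the class of distributions that satisfy (2) and $\mathbf E\Phi(X)\le1$. The condition $X\in S$ corresponds to $\Phi=0$ on $S$ and $\Phi=\infty$ elsewhere. The **minimax error** is
$$R_n=\inf_{\phi_n}\sup_{\mathcal D(\omega,\Phi)}\mathbf E|\phi_n-L^*|,$$
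where $\phi_n$ ranges over all estimates.

To describe $R_n$, put
$$\Delta(x,z)=\min\{1,\omega(\rho(x,z))\},\qquad \ell(\delta)=\log(e+n\delta^4).$$
Note that $\Delta$ is a pseudometric. Call a finite family of points $x_i$, radii $\delta_i\in(0,1]$ and masses $p_i>0$, indexed by $i\ge 1$, **admissible** if
$$\Delta(x_i,x_k)\ge\max\{\delta_i,\delta_k\}\ \ (i\ne k),\qquad p_i\le\frac1{n\ell(\delta_i)},\qquad\sum_ip_i(1+\Phi(x_i))\le1.\tag{3}$$
Let
$$V_n=\sup\sum_ip_i\delta_i^2,$$
the supremum being over admissible families. We prove that
$$R_n\asymp n^{-1/2}+V_n.\tag{4}$$
Here $\asymp$ means that the ratio of the two sides lies between two positive constants. In (4) these constants are absolute.

No estimate does better than (4) (Theorem 1). We construct an estimate that uses neither $\omega$ nor $\Phi$, bound its error for each individual distribution (Theorem 2), and show that it attains (4) in every class (Theorem 3). Thus adaptation to the Lipschitz constant, the modulus, the support and the tails costs only an absolute factor. No doubling or other dimension condition is needed.

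Several nearest neighbor estimates of $L^*$ have been studied since [4]. Liitiäinen, Corona and Lendasse [12], [13] analyzed products of two neighbor differences, a form that we also use. Devroye, Györfi, Lugosi and Walk [3] proved a normal limit law and a dimension-free variance bound. To our knowledge, (1) has remained the best published rate under the assumptions of [4].

Faster polynomial rates are known in smaller models. Robins et al. [17] treat smooth design densities. For constant $\sigma^2$ see also Shen et al. [19], Aronow and Lopatto [1] and Dobriban et al. [5]. The effect of a rough design density on the expected conditional covariance is the subject of Park [16]. On a fixed grid, the rate (1) is optimal (Cai, Levine and Wang [2]).

The factor $\ell(\delta)$ is related to the enlargement of the effective sample size from $n$ to $n\log n$ for functionals of discrete distributions. For that phenomenon see Valiant and Valiant [20], Jiao et al. [8], Wu and Yang [21] and, in a distribution-dependent form, Hao and Orlitsky [7]. Kong and Valiant [9] used polynomial approximation to estimate $L^*$ in linear models. Zeng et al. [22] proved a lower bound of the $n\log n$ type for treatment effects with discrete covariates. In (4) the gain depends on the scale: it is of order $\log n$ at $\delta=1$ and disappears at $\delta=n^{-1/4}$.

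Below, $c$ and $C$ are positive absolute constants unless stated otherwise. Their values may change from line to line.

## 2 Lower bound on the rate of convergence

**Theorem 1** *For all $\mathcal X$, $\omega$, $\Phi$ and $n\ge1$,*
$$R_n\ge c\,(n^{-1/2}+V_n).$$
*This remains true if only distributions with $Y\in\{-1,1\}$ are allowed.*

We use Poisson sampling and two priors with matching moments, as in [21] and [22]. The number of matched moments varies from point to point. The design has the same law under both priors, and this produces the factor $\delta^4$ in $\ell(\delta)$. The following lemma is a standard consequence of the properties of Chebyshev polynomials.

**Lemma 1** *For every integer $q\ge2$ there is a finitely supported signed measure $\xi$ on $[1/(25q),\,q/25]$, of total mass $1$ and total variation $\|\xi\|\le9$, such that*
$$\sum_{k\ge2}k^2\left|\int\frac{t^{k-1}e^{-t}}{k!}\,\xi(dt)\right|\le9e^{-q}.$$

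**Proof.** Let $Q$ be the Chebyshev polynomial $T_q$ transplanted to the interval. Take the $q+1$ points at which $Q=\pm1$. Give each of them the value at $0$ of its Lagrange basis polynomial as its $\xi$-mass. Then $\int P\,d\xi=P(0)$ for all polynomials $P$ of degree at most $q$. The masses and the values of $Q$ both alternate in sign, so
$$\|\xi\|=|Q(0)|=T_q\Big(\frac{q^2+1}{q^2-1}\Big)\le\Big(\frac{q+1}{q-1}\Big)^q\le9.$$
Now expand $e^{-t}$. The powers $t,\dots,t^q$ integrate to zero, and $k^2/k!\le2^{k-1}/(k-1)!$. Hence the sum in the lemma is at most
$$9\sum_{j>q}\frac{(3q/25)^j}{j!}\le9e^{-2q}\exp(3e^2q/25)\le9e^{-q}.\qquad\square$$

**Proof of Theorem 1.** First let $X=x_0$, and let $Y\in\{-1,1\}$ have mean $1/2$ or $1/2+1/(4\sqrt n)$. The two values of $L^*$ differ by at least $1/(4\sqrt n)$. The Kullback–Leibler divergence of the second sample law from the first is at most $1/12$. Therefore $R_n\ge cn^{-1/2}$.

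We may now assume that $V_n\ge C_0n^{-1/2}$, where $C_0$ is a large absolute constant. Since $V_n\le1$, this implies $n\ge C_0^2$.

Choose an admissible family with value at least $3V_n/4$. By (3), at most one of its points has $\Delta(x_i,x_0)<\delta_i/2$. Deleting that point costs at most $1/n$. We obtain a family with
$$V:=\sum_ip_i\delta_i^2\ge V_n/2,\qquad\Delta(x_i,x_0)\ge\epsilon_i:=\delta_i/2.$$
Any values $m_0=0$ and $m_i\in\{0,\pm\epsilon_i\}$ satisfy $|m_i-m_k|\le\Delta(x_i,x_k)$. They are therefore interpolated by $m(x)=\min_{i\ge0}\{m_i+\Delta(x,x_i)\}$, which has modulus $\omega$.

*The priors.* Let $q_i=\lceil\ell(\delta_i)\rceil$, so that $2\le q_i\le2\ell(\delta_i)$. Let $\xi_i=\xi_i^+-\xi_i^-$ be the Jordan decomposition of the measure of Lemma 1 with $q=q_i$. Put $\eta=10^{-3}$ and
$$\pi_i^\pm(dt)=\eta np_i\,t^{-1}\xi_i^\pm(dt).$$
The total mass of $\pi_i^++\pi_i^-$ is at most $225\,\eta np_iq_i\le450\eta<1$.

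Under the prior $+$, the pairs $(t_i,m_i)$, $i\ge1$, are independent, with laws
$$\pi_i^+\otimes\mathrm{Unif}\{-\epsilon_i,\epsilon_i\}+\pi_i^-\otimes\mathrm{Dirac}(0),$$
completed to probability measures by an atom at $(0,0)$. Under the prior $-$, the roles of $\pi_i^+$ and $\pi_i^-$ are exchanged.

Set $t_0=2n$ and $\Lambda=\sum_{i\ge0}t_i$. Let $\mathbf P\{X=x_i\}=t_i/\Lambda$, and given $X=x_i$ let $Y\in\{-1,1\}$ have mean $m_i$. Then
$$1-L^*=W/\Lambda,\qquad W=\sum_it_im_i^2.$$

*Separation.* Under either prior, $\mathbf E\sum_{i\ge1}t_i(1+\Phi(x_i))\le9\eta n$. With probability at least $0.91$ this sum is therefore at most $n/10$. In that case $2n\le\Lambda\le2.1n$, and the distribution belongs to $\mathcal D(\omega,\Phi)$.

Let $W_\pm$ be the prior means of $W$, and put $\theta=\eta nV/4$. Since $\|\xi_i^+\|-\|\xi_i^-\|=1$ and $\|\xi_i^-\|\le4$,
$$W_+-W_-=\theta,\qquad W_-\le4\theta,\qquad\mathbf{Var}_\pm W\le W_\pm\max_i\frac{q_i}{25}\le\ell(1)\,\theta.$$
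We have $\theta\ge\eta C_0\sqrt n/8$. For large $C_0$, Chebyshev's inequality thus gives $|W-W_\pm|\le\theta/4$ with probability at least $0.99$.

Consequently, with prior probability at least $0.9$, the distribution is in the class and
$$1-L^*\ge\frac{W_-+3\theta/4}{2.1n}\ \text{ under }+,\qquad1-L^*\le\frac{W_-+\theta/4}{2n}\ \text{ under }-.\tag{5}$$
The first bound exceeds the second by at least $h:=\theta/(8n)=\eta V/32$.

*Closeness of the sample laws.* Suppose that a Poisson$(\Lambda)$ number of observations is drawn. For each $i$, record the string of responses observed at $x_i$. These strings form a sufficient statistic, and they are independent under either mixture. Denote their laws by $P_i^\pm$. Clearly $P_0^+=P_0^-$.

Fix $i\ge1$ and put $a_k^\pm=\int(e^{-t}t^k/k!)\,\pi_i^\pm(dt)$. Let $U_k$ be the uniform law on $\{-1,1\}^k$. Let $Q_k$ be the equal mixture of the two product laws with means $\epsilon_i$ and $-\epsilon_i$. On strings of length $k\ge1$,
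$$P_i^+=a_k^+Q_k+a_k^-U_k,\qquad P_i^-=a_k^-Q_k+a_k^+U_k.$$
The two laws agree on the empty string, and also on strings of length one, because $Q_1=U_1$.

The $\chi^2$-divergence of $Q_k$ from $U_k$ equals $\frac12(1+\epsilon_i^2)^k+\frac12(1-\epsilon_i^2)^k-1$. Hence
$$\sum_y\frac{(Q_k(y)-U_k(y))^2}{Q_k(y)+U_k(y)}\le\min\{2,\cosh(k\epsilon_i^2)-1\}\le k^2\epsilon_i^4.$$
By Lemma 1 and $e^{q_i}\ge n\delta_i^4$,
$$\begin{aligned}
\sum\Big(\sqrt{P_i^+}-\sqrt{P_i^-}\Big)^2&\le\sum\frac{(P_i^+-P_i^-)^2}{P_i^++P_i^-}\le\epsilon_i^4\sum_{k\ge2}k^2|a_k^+-a_k^-|\\
&\le9\eta np_i\epsilon_i^4e^{-q_i}\le\eta p_i.
\end{aligned}$$
Squared Hellinger distance is subadditive over products. So the two mixtures are within total variation distance $\sqrt\eta<0.04$.

*Conclusion.* Let $\phi_n$ have maximal expected error $R$ over the class. The Poisson sample has fewer than $n$ points with probability at most $2/n$. Otherwise, apply $\phi_n$ to its first $n$ points and compare $1-\phi_n$ with the midpoint of the two bounds in (5).

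Under each prior this test errs with probability at most $0.1+2/n+2R/h$. The two error probabilities sum to at least $0.96$. Hence $R\ge h/8\ge cV_n$. $\square$

## 3 Estimation of $L^*$ by nearest neighbor extrapolation

For $n<15$ put $\widehat L_n=0$. Otherwise let $\nu=\lfloor n/5\rfloor$, and note that $\nu-1\ge n/10$. We call $X_1,\dots,X_\nu$ the **centers**.

Draw independent Poisson$(\nu)$ numbers $N_1,N_2$. From two further disjoint blocks of $2\nu$ observations take the first $N_1$ and $N_2$, respectively. These are the two **auxiliary samples**. If some $N_u$ exceeds $2\nu$, put $\widehat L_n=0$. Each auxiliary observation receives an independent uniform $[0,1]$ mark for breaking distance ties. Ties among centers are broken by indices.

In a general metric space one center may be the nearest neighbor of all the others. As in [4], we modify the neighbor structure to prevent this, but we need two partners for each center. Let $r_i$ be the distance from $X_i$ to its second nearest neighbor among the other centers. The following *algorithm* assigns partners $j_1(i),j_2(i)$ to each $i\le\nu$.

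Step 1: Group the indices by their first nearest neighbor, and order each group by increasing $r_i$. Each member of a group, from the third on, gets its two immediate predecessors as partners.

Step 2: Group the indices still without partners by their second nearest neighbor, and proceed in the same way.

Step 3: Each remaining index gets its first and second nearest neighbors as partners.

Define the balls $A_i=\{z:\rho(z,X_i)<r_i/3\}$.

**Lemma 2** *The indices $i,j_1(i),j_2(i)$ are distinct, and $\rho(X_i,X_{j_u(i)})\le2r_i$ for $u=1,2$. Each index is a partner of at most eight indices. Each $A_i$ meets $A_k$ for at most one $k\ne i$.*

**Proof.** Distinctness is clear. If $k$ precedes $i$ in a group, then passing through their common neighbor gives $\rho(X_i,X_k)\le r_i+r_k\le2r_i$.

An index is used at most twice in Step 1 and at most twice in Step 2. In Step 3 it is used at most twice as a first neighbor and at most twice as a second neighbor.

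Finally, $r_i$ is the third smallest of the numbers $\rho(X_i,X_1),\dots,\rho(X_i,X_\nu)$. Hence $|r_i-r_k|\le\rho(X_i,X_k)$. If $A_i$ meets $A_k$, then
$$3\rho(X_i,X_k)<r_i+r_k\le2r_i+\rho(X_i,X_k),$$
so $\rho(X_i,X_k)<r_i$. At most one $k\ne i$ has this property. $\square$

Next we choose signed weights for the auxiliary points in $A_i$. Their purpose is to imitate, in expectation, the first nearest neighbor in a sample $\lambda$ times as large. Signed neighbor weights have been used to cancel Taylor terms (Samworth [18], Okuno and Shimodaira [14]). Ours need no derivatives, and are closer in spirit to the smoothed Good–Toulmin estimate of Orlitsky, Suresh and Wu [15].

Let $\kappa$ be the probability density proportional to $\exp(-1/(1-v^2))$ on $(-1,1)$. Put
$$g_\lambda(k)=(-\lambda)^k\frac{k!}{(2k)!}\int v^{2k}\kappa(v)\,dv,\qquad k=0,1,\dots$$
Fix a center $i$ and $u\in\{1,2\}$. Let $Y_{(1)},\dots,Y_{(M)}$ be the responses of the points of the $u$-th auxiliary sample that fall in $A_i$, in order of increasing distance from $X_i$. Define
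$$m_{i,u}^\lambda=\sum_{k=1}^M\big(g_\lambda(k-1)-g_\lambda(k)\big)Y_{(k)}+g_\lambda(M)\,Y_{j_u(i)}\tag{6}$$
and
$$Z_i(\lambda)=(Y_i-m_{i,1}^\lambda)(Y_i-m_{i,2}^\lambda).$$
The weights in (6) sum to $g_\lambda(0)=1$.

A large $\lambda$ reduces the bias and increases the variance, so we give the largest values to the most isolated centers. Let $\mathrm{rk}(i)$ be the rank of $r_i$ in decreasing order. For $j=0,\dots,J:=\lceil\log_2n\rceil$ put
$$\lambda_{i,j}=\frac14\log\frac{e\,2^j\nu}{\mathrm{rk}(i)},\qquad L_{n,j}=\frac1\nu\sum_{i=1}^\nu Z_i(\lambda_{i,j}),\qquad\tau_j=\frac{2^j}{\sqrt n}.$$

We combine these estimates by a variant of Lepski's method [11]. Start with $z_{-1}=0$, and let $z_j$ be the point of $I_j=[L_{n,j}-\tau_j,L_{n,j}+\tau_j]$ closest to $z_{j-1}$. Our estimate is
$$\widehat L_n=z_J.$$
The randomization can be removed by taking the conditional expectation given the data, which does not increase the expected error.

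Write $\mu_\delta(x)=\mu\{z:\Delta(x,z)\le\delta\}$ and
$$H_a(x)=\int_0^1\frac{\delta\,d\delta}{(1+n\ell(\delta)\mu_\delta(x))^a}.$$

**Theorem 2** *For each $a\ge1$ there is a constant $C_a$, depending on $a$ only, such that for every $\mathcal X$, every modulus $\omega$, every distribution satisfying (2) and every $n\ge1$,*
$$\mathbf E|\widehat L_n-L^*|\le C_a\big(n^{-1/2}+\mathbf EH_a(X)\big).$$

For comparison, the bound of [4] is governed by the mean squared nearest neighbor distance. Measured by $\Delta$, in a sample of size $N$, this equals
$$2\,\mathbf E\int_0^1\delta\,(1-\mu_\delta(X))^N\,d\delta.$$
The quantity $\mathbf EH_a(X)$ has the same form, with $N=n\ell(\delta)$ and with a power of arbitrary order in place of the exponential decay.

**Proof.** We may assume $n\ge15$, since $0\le L^*\le1$. We analyze the estimate as if there were an unlimited supply of auxiliary observations. This costs at most $\mathbf P\{\max_uN_u>2\nu\}\le2/\nu$. The auxiliary samples are then independent marked Poisson processes.

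Truncating $m$ to $[-1,1]$, we may assume that $|m(x)-m(z)|\le2\Delta(x,z)$ everywhere. Let $\mathcal F$ be the $\sigma$-field generated by $X_1,\dots,X_\nu$, and put
$$w_i=\min\{1,\omega(r_i)\},\qquad\bar\sigma^2=\frac1\nu\sum_{i=1}^\nu\sigma^2(X_i).$$
Then $\mathbf E|\bar\sigma^2-L^*|\le\nu^{-1/2}$, so it suffices to compare $\widehat L_n$ with $\bar\sigma^2$.

*The weights.* Since $(2k)!\ge2^k(k!)^2$,
$$\sum_k|g_\lambda(k)|\le e^{\lambda/2}.\tag{7}$$
If $P_t$ is Poisson$(t)$, then
$$\psi(t):=\mathbf Eg_\lambda(P_t)=e^{-t}F(\lambda t),\qquad F(t)=\int\cos(v\sqrt t)\,\kappa(v)\,dv,$$
and $\mathbf E\{g_\lambda(P_t)-g_\lambda(P_t+1)\}=-\psi'(t)$.

We have $|F|\le1$ and $|F'|\le1/2$. Because $\kappa$ is smooth with compact support, integration by parts shows that $F$ and $F'$ decay faster than any power. Hence, for $\lambda\ge1/4$,
$$|\psi(t)|+\int_t^\infty|\psi'(y)|\,dy\le C_a(1+\lambda t)^{-a}.\tag{8}$$
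All the $\lambda_{i,j}$ are $\mathcal F$-measurable and at least $1/4$.

*The bias.* Condition on $\mathcal F$, fix $i$ and $\lambda\ge1/4$, and write $x=X_i$. The variables $Y_i$, $m_{i,1}^\lambda$ and $m_{i,2}^\lambda$ are conditionally independent. Therefore
$$\mathbf E\{Z_i(\lambda)\mid\mathcal F\}=\sigma^2(x)+b_1b_2,\qquad b_u=\mathbf E\{m_{i,u}^\lambda\mid\mathcal F\}-m(x).$$

The number of points of an auxiliary sample that precede a point $z$ with mark $v$ is Poisson with mean
$$T(z,v)=\nu\mu\{\rho(x,\cdot)<\rho(x,z)\}+v\,\nu\mu\{\rho(x,\cdot)=\rho(x,z)\}.$$
By the randomized probability integral transform, $T$ maps the measure $\nu\mu(dz)\,dv$ to Lebesgue measure on $[0,\nu]$.

The Mecke formula ([10], Theorem 4.1) states that a Poisson process $\Pi$ with finite intensity measure $\iota$ satisfies $\mathbf E\sum_{y\in\Pi}f(y,\Pi\setminus\{y\})=\int\mathbf Ef(y,\Pi)\,\iota(dy)$ for integrable $f$. Applied to (6), it gives $b_u=b'+b_u''$, where
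$$b'=\int_{A_i}\int_0^1-\psi'(T(z,v))\,(m(z)-m(x))\,dv\,\nu\mu(dz),$$
$$b_u''=\psi(\nu\mu(A_i))\,\big(m(X_{j_u(i)})-m(x)\big).$$

On $A_i$ we have $\Delta(x,z)\le w_i$. Moreover, $\Delta(x,z)>\delta$ implies $T(z,v)\ge\nu\mu_\delta(x)$. By the Cauchy–Schwarz inequality, (8) and Fubini's theorem,
$$\begin{aligned}
(b')^2&\le C\int_{A_i}\int_0^1|\psi'(T(z,v))|\,\Delta(x,z)^2\,dv\,\nu\mu(dz)\\
&\le C\int_0^{w_i}\delta\int_{\nu\mu_\delta(x)}^\infty|\psi'(t)|\,dt\,d\delta
\le C_a\int_0^{w_i}\frac{\delta\,d\delta}{(1+\lambda n\mu_\delta(x))^a}.
\end{aligned}$$

For $b_u''$, Lemma 2 and subadditivity give $|m(X_{j_u(i)})-m(x)|\le4w_i$. Subadditivity also gives $\{z:\Delta(x,z)\le\delta\}\subset A_i$ for $\delta<w_i/3$. Thus
$$(b_u'')^2\le\frac{C_aw_i^2}{(1+\lambda\nu\mu(A_i))^a}\le C_a\int_0^{w_i/3}\frac{\delta\,d\delta}{(1+\lambda n\mu_\delta(x))^a}.$$
Summing over the centers, we obtain
$$\big|\mathbf E\{L_{n,j}\mid\mathcal F\}-\bar\sigma^2\big|\le\beta_j:=\frac{C_a}\nu\sum_{i=1}^\nu\int_0^{w_i}\frac{\delta\,d\delta}{(1+\lambda_{i,j}n\mu_\delta(X_i))^a}.\tag{9}$$
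Note that $\beta_j$ is nonincreasing in $j$.

*The variance.* The weights in (6) do not depend on the responses. By (7), their absolute values sum to at most $2e^{\lambda/2}$. The inequalities of Minkowski and Cauchy–Schwarz, together with (2), give
$$\mathbf E\{Z_i(\lambda)^2\mid\mathcal F\}\le(1+2e^{\lambda/2})^4\le81e^{2\lambda}.$$

Given $\mathcal F$, the variable $Z_i(\lambda_{i,j})$ depends only on $Y_i,Y_{j_1(i)},Y_{j_2(i)}$ and on the auxiliary observations in $A_i$. By Lemma 2 it is independent of each of the other summands, with at most $3\cdot8+1=25$ exceptions. Hence
$$\mathbf{Var}\{L_{n,j}\mid\mathcal F\}\le\frac{26\cdot81}{\nu^2}\sum_{k=1}^\nu\Big(\frac{e2^j\nu}k\Big)^{1/2}\le\frac{C2^{j/2}}n.$$
Put $\zeta_j=(|L_{n,j}-\mathbf E\{L_{n,j}\mid\mathcal F\}|-\tau_j)_+$. Since $(|y|-\tau)_+\le y^2/\tau$,
$$\mathbf E\sum_j\zeta_j\le\frac C{\sqrt n}\sum_{j\ge0}2^{-j/2}\le\frac C{\sqrt n}.\tag{10}$$

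*The combination.* The distance from $\bar\sigma^2$ to $I_k$ is at most $\beta_k+\zeta_k$. Since $z_k$ is the projection of $z_{k-1}$ onto $I_k$, it satisfies both
$$|z_k-\bar\sigma^2|\le2\tau_k+\beta_k+\zeta_k$$
and
$$|z_k-\bar\sigma^2|\le\max\{|z_{k-1}-\bar\sigma^2|,\ \beta_k+\zeta_k\}.$$
Use the first inequality for $k=j$ and the second for $k>j$. This yields, simultaneously for all $j\le J$,
$$|\widehat L_n-\bar\sigma^2|\le2\tau_j+\beta_j+\sum_k\zeta_k.\tag{11}$$

We apply (11) with the random index
$$j^*=\lceil\log_2\Gamma\rceil,\qquad\Gamma=\frac1\nu\sum_{i=1}^\nu(e+nw_i^4)^{1/4}\in[1,n].$$
At least $\mathrm{rk}(i)$ terms of this sum are as large as the $i$-th. So $2^{j^*}\nu/\mathrm{rk}(i)\ge(e+nw_i^4)^{1/4}$, and therefore $\lambda_{i,j^*}\ge\ell(\delta)/16$ for all $\delta\le w_i$. By (9),
$$\mathbf E\beta_{j^*}\le C_a\mathbf EH_a(X).\tag{12}$$

Next, $\tau_{j^*}\le2\Gamma/\sqrt n$ and $(e+nw^4)^{1/4}\le e^{1/4}+n^{1/4}w$. It follows that
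$$\mathbf E\tau_{j^*}\le Cn^{-1/2}+2n^{-1/4}\int_{n^{-1/4}}^1\mathbf P\{w_1>\delta\}\,d\delta.$$
If $w_1>\delta$, then at most one of the other $\nu-1$ centers is within $\Delta$-distance $\delta$ of $X_1$. A binomial$(k,p)$ variable is at most $1$ with probability at most $2(1-p/2)^k$. Thus
$$\mathbf P\{w_1>\delta\mid X_1=x\}\le2e^{-n\mu_\delta(x)/20}\le\frac{C_a\,\ell(\delta)^a}{(1+n\ell(\delta)\mu_\delta(x))^a}.$$
For $\delta\ge n^{-1/4}$ we have $\ell(\delta)^a\le C_an^{1/4}\delta$. Hence
$$\mathbf E\tau_{j^*}\le Cn^{-1/2}+C_a\mathbf EH_a(X).\tag{13}$$
Substituting (10), (12) and (13) into (11) proves the theorem. $\square$

The scale of $Y$ need not be known either. If $\mathbf E\{Y^4\mid X\}\le B^4$ for an unknown $B\ge1$, the same proof applies to the same estimate, and the bound is multiplied by at most $B^4$.

## 4 The optimal rate of convergence

We now show that the bounds of the two preceding sections agree.

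**Theorem 3** *There are absolute constants $c,C>0$ such that, for every separable metric space, every modulus $\omega$, every $\Phi$ as in Section 1 and every $n\ge1$,*
$$c\,(n^{-1/2}+V_n)\le R_n\le\sup_{\mathcal D(\omega,\Phi)}\mathbf E|\widehat L_n-L^*|\le C\,(n^{-1/2}+V_n).$$

**Proof.** By Theorems 1 and 2, it suffices to show that $\mathbf E\Phi(X)\le1$ implies $\mathbf EH_2(X)\le8V_n$.

For $t\ge1$, let $d_t(x)$ be the largest $\delta\in\{1,\frac12,\frac14,\dots\}$ with $n\ell(\delta)\mu_\delta(x)\le t$. Put $d_t(x)=0$ if there is none. By monotonicity, any $\delta\in(0,1]$ that satisfies this inequality is at most $2d_t(x)$. Since $(1+y)^{-2}\le\int_1^\infty2t^{-3}I_{[y\le t]}\,dt$, we get
$$\mathbf EH_2(X)\le4\int_1^\infty t^{-3}\,\mathbf E\{d_t(X)^2\}\,dt.\tag{14}$$

Fix $t$ and $v>V_n$, and let
$$G=\{x:d_t(x)^2>v(1+\Phi(x))\}.$$
The complement of $G$ contributes at most $2v$ to $\mathbf E\{d_t(X)^2\}$.

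On $G$ the function $d_t$ takes finitely many values, and we make a Vitali-type selection. Choose $x_i$ to maximize $d_t$ over the part of $G$ not yet covered. Put $\delta_i=d_t(x_i)$ and $p_i=1/(n\ell(\delta_i))$, and declare the ball $\{z:\Delta(x_i,z)\le\delta_i\}$ covered. The $\delta_i$ are nonincreasing, so the first two conditions in (3) hold.

At every stage, $\sum_ip_i\delta_i^2<v$. Otherwise we could scale the masses down to make this sum equal to $v$. The definition of $G$ would then give $\sum_ip_i(1+\Phi(x_i))\le1$, and we would have an admissible family of value $v>V_n$.

Each term $p_i\delta_i^2$ is at least $v/(n\ell(1))$. So the selection stops after finitely many steps, with $G$ covered. A point of $G$ first covered by the $i$-th ball has $d_t\le\delta_i$, and this ball has $\mu$-measure at most $tp_i$. Hence
$$\int_Gd_t^2\,d\mu\le t\sum_ip_i\delta_i^2\le tv.$$
Letting $v\downarrow V_n$ gives $\mathbf E\{d_t(X)^2\}\le(2+t)V_n$. Now (14) yields $\mathbf EH_2(X)\le8V_n$. $\square$

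It remains to evaluate $V_n$ in examples. The first contains the setting of [4].

**Corollary 1** *Let $X$ be restricted to the unit ball of any norm on $\mathbb R^d$, $d\ge2$. Let $\omega(r)=Kr^s$ with $K>0$ and $0<s\le1$. Then*
$$R_n\asymp n^{-1/2}+\min\Big\{1,\;K^2\big(n\log(e+K^4n^{1-4s/d})\big)^{-2s/d}\Big\},$$
*with constants that do not depend on $n$, $d$, $K$, $s$ or the norm.*

For $s=1$, fixed $K$ and $d\ge5$, this improves (1) to $(n\log n)^{-2/d}$. The formula also shows that the answer is not always obtained by replacing $n$ with $n\log n$. For $d=4$, $s=1$ and $2\le K\le n^{1/4}$, it is of order $K^2/\sqrt{n\log K}$.

**Proof.** Put $\gamma=d/s\ge2$, and let $\delta_*>0$ solve $n\ell(\delta_*)\delta_*^\gamma=K^\gamma$.

Let $\delta=\min\{1,\delta_*\}$. By comparison of volumes, the unit ball contains at least $(K/\delta)^\gamma\ge n\ell(\delta)$ points at mutual $\Delta$-distances at least $\delta$. Equal masses on these points give $V_n\ge\delta^2$.

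Conversely, consider an admissible family with at least two points. The open norm balls of radii $\frac12(\delta_i/K)^{1/s}\le1$ about its points are disjoint, and they lie in the ball of radius $2$. Therefore $\sum_i\delta_i^\gamma\le(4K)^\gamma$. Splitting the sum according to whether $\delta_i\le4\delta_*$, we get
$$\sum_ip_i\delta_i^2\le16\delta_*^2+\frac{(4\delta_*)^{2-\gamma}(4K)^\gamma}{n\ell(\delta_*)}=32\delta_*^2.$$
A family with one point has value at most $1/n$, and always $V_n\le1$. Thus
$$R_n\asymp n^{-1/2}+\min\{1,\delta_*^2\},\qquad\delta_*^2=K^2(n\ell(\delta_*))^{-2/\gamma}.$$
Finally, with $y=n\delta_*^4$ we have $K^4n^{1-4/\gamma}=y\,(\log(e+y))^{4/\gamma}$. Since $4/\gamma\le2$, this gives
$$\ell(\delta_*)\le\log(e+K^4n^{1-4/\gamma})\le3\ell(\delta_*).\qquad\square$$

In Corollary 1 a single radius determines the order of $V_n$. In the next example many scales contribute at once.

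**Corollary 2** *Let $\mathcal X=\mathbb R^d$ with the Euclidean norm, $d\ge4$. Let $\omega(r)=r$ and $\Phi(x)=|x|^\alpha$ with $\alpha=2d/(d-2)$. Then, for large $n$ and with constants depending on $d$,*
$$R_n\asymp\begin{cases}\sqrt{(\log\log n)/n}&\text{for }d=4,\\ n^{-2/d}&\text{for }d\ge5.\end{cases}$$

Thus for $d\ge5$ the rate (1) needs only a moment of order $2d/(d-2)$, and under this condition it is exact.

**Proof.** All constants here may depend on $d$. Put $l_j=j+1$ if $d=4$, and $l_j=\log n$ if $d\ge5$.

For the upper bound, split an admissible family over the shells $S_0=\{|x|<1\}$ and $S_j=\{2^{j-1}\le|x|<2^j\}$, $j\ge1$. Put $P_j=2^{j\alpha}\sum_{x_i\in S_j}p_i$. By (3) and comparison of volumes,
$$\sum_jP_j\le2^\alpha,\qquad\sum_{x_i\in S_j}\delta_i^d\le C2^{jd}.$$
The points $x_i\in S_j$ with $\delta_i^2\le n^{-2/d}2^{j\alpha}$ contribute at most $2^\alpha n^{-2/d}$ over all shells. The other points have $j\le\log_2n$ and $\ell(\delta_i)\ge c\,l_j$. By Hölder's inequality and $\alpha(1-2/d)=2$, their contribution from $S_j$ is at most
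$$\Big(\sum p_i\Big)^{1-2/d}\Big(\sum p_i\delta_i^d\Big)^{2/d}\le CP_j^{1-2/d}(nl_j)^{-2/d}.$$
Applying Hölder's inequality to the sum over $j$, we obtain
$$V_n\le Cn^{-2/d}\Big(1+\sum_{0\le j\le\log_2n}1/l_j\Big)^{2/d}.$$
The last sum is of order $\log\log n$ for $d=4$, and of order $1$ for $d\ge5$.

For the lower bound, let $J'=\lfloor(\log_2n)/(d\alpha)\rfloor$ and $\Sigma=\sum_{\sqrt{J'}\le j\le J'}1/l_j$. Then $\Sigma$ has the same order as the sum above. For each $j$ in this range, place $k_j=\lceil n2^{-j\alpha}/\Sigma\rceil$ points in $\{\frac34 2^j\le|x|\le2^j\}$ at mutual distances at least $\delta_j=c_12^jk_j^{-1/d}$. Give each of them radius $\delta_j$ and mass $c_2/(nl_j)$.

For large $n$,
$$\delta_j^2\asymp2^{j\alpha}(\Sigma/n)^{2/d},\qquad\delta_j\le1,\qquad\ell(\delta_j)\le Cl_j,$$
and points belonging to different $j$ are at distance at least $1$. Moreover, $\sum_jk_j2^{j\alpha}/(nl_j)\asymp1$. So the family is admissible for small $c_2$, and its value is of order $(\Sigma/n)^{2/d}$. Theorem 3 completes the proof. $\square$

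## References

[1] Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[2] Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *Journal of Multivariate Analysis*, 100, pp. 126–136.

[3] Devroye, L., Györfi, L., Lugosi, G. and Walk, H. (2018). A nearest neighbor estimate of the residual variance. *Electronic Journal of Statistics*, 12, pp. 1752–1778.

[4] Devroye, L., Györfi, L., Schäfer, D. and Walk, H. (2003). The estimation problem of minimum mean squared error. *Statistics & Decisions*, 21, pp. 15–28.

[5] Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

[6] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

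[7] Hao, Y. and Orlitsky, A. (2020). Data amplification: instance-optimal property estimation. In *Proceedings of the 37th International Conference on Machine Learning*.

[8] Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Information Theory*, 61, pp. 2835–2885.

[9] Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems*, 31.

[10] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press, Cambridge.

[11] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35, pp. 454–466.

[12] Liitiäinen, E., Corona, F. and Lendasse, A. (2008). On nonparametric residual variance estimation. *Neural Processing Letters*, 28, pp. 155–167.

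[13] Liitiäinen, E., Corona, F. and Lendasse, A. (2010). Residual variance estimation using a nearest neighbor statistic. *Journal of Multivariate Analysis*, 101, pp. 811–823.

[14] Okuno, A. and Shimodaira, H. (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. arXiv:2002.03054.

[15] Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113, pp. 13283–13288.

[16] Park (2026), as cited in *Extrapolation beyond overlap: Minimax risk and model sensitivity*, arXiv:2612.45279.

[17] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pp. 335–421. Institute of Mathematical Statistics.

[18] Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Annals of Statistics*, 40, pp. 2733–2763.

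[19] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48, pp. 3589–3618.

[20] Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proceedings of the 43rd ACM Symposium on Theory of Computing*, pp. 685–694.

[21] Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, pp. 857–883.

[22] Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
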